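\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\begin{center}
{\bf\LARGE A Polynomial-Size SDP Relaxation with Exponentially Small Gap for Submodular Box-Constrained Quadratic Programming\par}
\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Submodular box-constrained quadratic programming (BCQP) asks for the minimum over $[0,1]^n$ of a possibly nonconvex quadratic whose cross terms have nonpositive coefficients. Its standard semidefinite programming (SDP) relaxation fails to be tight once $n\geq4$. Zhang and Wang recently showed that pushing the worst-case gap below $\epsilon$ by instance-independent linear cuts then takes on the order of $\sqrt{n/\epsilon}$ cuts or more. We prove that auxiliary variables remove this obstacle. For every $n$ and $\epsilon$, there is one instance-independent SDP relaxation of size polynomial in $n$ and $\log(1/\epsilon)$ whose gap is at most $\epsilon$ on all submodular instances with coefficients in $[-1,1]$. Nothing is assumed about sparsity, conditioning, or the signs of the linear and diagonal terms. The relaxation is a constant level of the moment hierarchy, applied to the binary exponents of $x_i$ and $1-x_i$ and to short windows of the binary digits of $x_i$. It gives a polynomial-size description, with exponentially small error, of the convex set that governs tightness for submodular objectives. For rational data, the exact optimal value is obtained by rounding the value of a single SDP of polynomial size.

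\vspace{2ex}
\noindent\textbf{Keywords:} submodular quadratic programming; semidefinite relaxation; extended formulation; sum of squares
\end{abstract}

\section{Introduction}\label{sec:intro}

On the Boolean cube, a submodular quadratic is minimized by one small linear program whose feasible region does not depend on the objective \citep{padberg}. This paper looks for a counterpart of that fact for the continuous problem
\begin{equation}\label{eq:qp}
\mathrm{opt}(Q,c):=\min\big\{x^\top Qx+c^\top x:\ x\in[0,1]^n\big\},\qquad Q_{ij}\leq0\quad\forall i\neq j,
\end{equation}
known as submodular box-constrained quadratic programming (BCQP). The problem appears in the pricing of substitutable products and in moment problems \citep{bnw}, and as a subproblem in smooth submodular minimization \citep{bach18}. As in \citet{zw}, let $\mathcal N_\infty^n$ be the set of submodular instances with all $|Q_{ij}|\leq1$ and $|c_i|\leq1$, and let
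\[
\mathcal M_n:=\mathrm{conv}\{(x,xx^\top):x\in[0,1]^n\},\qquad
\mathcal D_n:=\{(0,H)\in\R^n\times\mathbb S^n:\ H\leq0,\ \mathrm{diag}(H)=0\}.
\]
A closed convex relaxation $\mathcal R\supseteq\mathcal M_n$ is tight on $\mathcal N^n_\infty$ exactly when $\mathcal R\subseteq\mathcal M_n+\mathcal D_n$.

\citet{bnw} proved that the semidefinite programming (SDP) relaxation given by $X\succeq xx^\top$ and $X\leq x\one^\top$ is tight for $n\leq3$ but not for $n=4$. \citet{zw} then showed that linear cuts do not repair it. For $n\geq4$, any $m$ valid cuts in the variables $(x,X)$ leave a gap $\Omega(n/(m+1)^2)$ on some instance of $\mathcal N^n_\infty$. The number of cuts must therefore grow exponentially with the number of correct bits. Discretizing the box \citep{ishikawa,bach19} has the same defect. These results leave the following question.

\begin{quote}
\centering
\emph{If auxiliary variables are allowed, can one SDP of size polynomial in $n$ and $\log(1/\epsilon)$ have gap at most $\epsilon$ on all of $\mathcal N_\infty^n$?}
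\end{quote}

We show that it can. Theorem~\ref{thm:main} and Corollary~\ref{cor:hull} give a set $\mathcal R_{n,\epsilon}$, the projection of an SDP feasible region that can be written down in time polynomial in $n$ and $\log(1/\epsilon)$, such that
\[
\mathcal M_n\ \subseteq\ \mathcal R_{n,\epsilon}\ \subseteq\ \mathcal M_n+\mathcal D_n+\epsilon\,\mathbb B,
\]
where $\mathbb B$ is the entrywise $\ell_1$ unit ball. The degree of the polynomial is a large absolute constant, and we make no claim of practical efficiency.

The proof has three parts. First, we write a nonnegative submodular quadratic $f$ as a sum of nonnegative functions of two variables. Such decompositions are classical, but their terms have breakpoints whose positions depend on $f$, and a small SDP cannot contain a variable for every possible position. In Section~\ref{sec:decomp} we construct a decomposition with an extra property: it is nearly quadratic along every increasing segment on which $f$ is nearly zero.

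Next, in Section~\ref{sec:decode}, we examine the places where no such segment exists. There, on a sublevel set of $f$, the coordinate $x_i$ can move only if some coordinate changes its distance to the boundary by a constant factor. Hence the binary exponents of the numbers $x_k$ and $1-x_k$ reveal the rough position of $x_i$, and a short window of digits of $x_i$ refines it. Every breakpoint can thus be located, to the accuracy that its strength demands, from a constant number of observations.

Finally, in Section~\ref{sec:main}, we substitute these approximate locations into the decomposition. The errors caused by wrong locations are bounded by a small multiple of the SDP objective itself, plus an exponentially small term. The substitution is performed at all scales simultaneously, and this keeps the level of the hierarchy constant.

\section{Preliminaries and related literature}

\subsection{Preliminary concepts and conventions}\label{sec:prelim}

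\noindent\textbf{Submodular functions.}\,\, We write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Every function $F(x)=\sum_iF_i(x_i)-\sum_{i<j}w_{ij}x_ix_j$ with $w_{ij}=w_{ji}\geq0$ satisfies $F(x\vee y)+F(x\wedge y)\leq F(x)+F(y)$. If also $F\geq0$ on the box, then
\begin{equation}\label{eq:join}
\max\{F(x\vee y),\,F(x\wedge y)\}\leq F(x)+F(y).
\end{equation}
For points $\alpha\leq\beta$ we put
\[
F\langle\alpha,\beta\rangle:=F(\alpha)+F\big(\tfrac{\alpha+\beta}2\big)+F(\beta),\qquad
\Delta F(\alpha,\beta):=F(\alpha)-2F\big(\tfrac{\alpha+\beta}2\big)+F(\beta).
\]
We assume $n\geq2$ throughout, as the case $n=1$ follows by adding a dummy variable.
\vspace{0.2cm}

\noindent\textbf{The digit relaxation.}\,\, Fix integers $N\geq1$ and $h\geq8$, and set
\[
\eta:=4^{-N},\qquad M:=4^h,\qquad B:=3N+2h,\qquad \Gamma:=2^{-B}\mathbb Z\cap[\eta,1-\eta).
\]
The \emph{observables} are the following functions of $x\in\Gamma^n$, for $i\in[n]$:
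\[
\one[x_i\geq2^{-\ell}],\quad \one[x_i\geq1-2^{-\ell}]\quad(1\leq\ell\leq3N+1),\qquad\quad
\lfloor2^bx_i\rfloor\bmod M\quad(1\leq b\leq B).
\]
A \emph{feature} is the indicator that a given observable takes a given value. Let $\mathcal V_r$ be the space of functions on $\Gamma^n$ spanned by the products of at most $r$ features. Each binary digit of $x_i$ lies in $\mathcal V_1$, and hence so does $x_i$.

\begin{definition}\label{def:relax}
A linear functional $\cL$ on $\mathcal V_{2r}$ is \emph{feasible} if $\cL[1]=1$ and $\cL[g^2]\geq0$ for all $g\in\mathcal V_r$. The \emph{digit relaxation} is the set of all $(\bar x,\bar X)\in\R^n\times\mathbb S^n$ for which some feasible $\cL$ satisfies
\[
|\bar x_i-\cL[x_i]|\leq2\eta,\qquad|\bar X_{ij}-\cL[x_ix_j]|\leq4\eta\qquad\forall i,j\in[n].
\]
\end{definition}

Feasibility is one linear matrix inequality of order $(nBM)^{O(r)}$. Every point of $[0,1]$ is within $2\eta$ of $\Gamma$, so the digit relaxation contains $\mathcal M_n$.
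\vspace{0.2cm}

\noindent\textbf{Constants.}\,\, The letter $C$ denotes an absolute constant. The letter $\Lambda$ denotes a quantity of the form $(2nN)^C$. Both may change from line to line. It is essential that \emph{$\Lambda$ does not depend on $M$}, because $M$ will be chosen larger than $\Lambda$ at the end.
\vspace{0.2cm}

\noindent\textbf{Local functions.}\,\, A function on $\Gamma^n$ is \emph{local} if it depends on at most $C$ observables. An \emph{event} is a local function with values in $\{0,1\}$. A scalar or vector function is \emph{$A$-bounded} if it is a sum of local functions whose supremum norms add up to at most $A$. The product of an $A$-bounded and an $A'$-bounded function is $AA'$-bounded.

The proofs only multiply a bounded number of such functions at a time. We fix the level $r$ to be an absolute constant large enough that all these products lie in $\mathcal V_r$. Every feasible $\cL$ then obeys three rules.
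\begin{itemize}
\item[(R1)] $\cL[g]\geq0$ for every nonnegative local $g$, because $\sqrt g$ is local.
\item[(R2)] $|\cL[Eg]|\leq A\,\cL[E]$ for every event $E$ and every scalar $A$-bounded $g$, by (R1).
\item[(R3)] $\|g\|:=\cL[|g|^2]^{1/2}$ satisfies the Cauchy--Schwarz and triangle inequalities, and $\|g\|^2=\|Eg\|^2+\|(1-E)g\|^2$ for every event $E$.
\end{itemize}

\noindent\textbf{Folding.}\,\, Dyadic intervals are half-open subintervals $[a2^{-b},(a+1)2^{-b})$ of $[0,1)$. We write $\lambda I$ for the closed interval with the same center as $I$ and length $\lambda|I|$. The \emph{fold} of $x_i$ into a dyadic interval $I$ is
\[
x_i^I:=\min I+(x_i\bmod|I|)\in I.
\]
It replaces the leading digits of $x_i$ by those of $I$. The normalized fold $2(x_i\bmod|I|)/|I|-1$ is a convex combination of $\pm1$-valued functions of single digits, so it is $1$-bounded. Consequently, a polynomial of degree at most two in one or two normalized folds is $CA$-bounded whenever its coefficients are local functions of size at most $A$.

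\subsection{Related literature}

Tight relaxations of \eqref{eq:qp} are known when $\mathrm{diag}(Q)\leq0$ \citep{padberg}, when $c\leq0$ \citep{kk}, and when $n\leq3$ \citep{bnw}. For general box-constrained quadratic programs, exact formulations are known for $n=2$ \citep{ab} and under sparsity conditions \citep{dk,khajavirad}. Without submodularity, the problem is strongly NP-hard already at treewidth two \citep{dpk}. The algorithms of \citet{bach19} and \citet{als} apply to every instance of \eqref{eq:qp}, with running time polynomial in $1/\epsilon$. The closest work to ours is \citet{zw}, whose lower bounds concern cuts in the original variables $(x,X)$.

The model for a lifted approximation of size logarithmic in $1/\epsilon$ is the polyhedral approximation of the second-order cone by \citet{btn}. For nonconvex quadratics, \citet{dl} and \citet{bhh} reach logarithmic size with formulations that keep integer variables. \citet{bm} use binary expansions to obtain linear programs, of size polynomial in $1/\epsilon$ at fixed treewidth.

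Several of our tools are standard. Definition~\ref{def:relax} is an instance of the moment hierarchy \citep{lasserre,parrilo}. Certificates obtained by integrating along a monotone path are the continuous form of the greedy algorithm, see \citet{bach19}. The blocks of Section~\ref{sec:decode} are a Whitney-type decomposition, and the matrix estimate in Appendix~\ref{app:pair} is a relative of the inequality of \citet{ps}.

\section{A regular pairwise decomposition for submodular BCQP}\label{sec:decomp}

This section does not involve the relaxation.

\subsection{Reduction to functions that vanish on a monotone path}

We perturb $F$ by concave, separable $C^1$ functions of the form
\begin{equation}\label{eq:p}
p(x)=1-\Big(1-\frac{x_k}{a}\Big)_+^2-\Big(\frac{x_l-a'}{1-a'}\Big)_+^2,\qquad 0<a\leq1,\quad0\leq a'<1.
\end{equation}

\begin{lemma}\label{lem:path}
Let $F$ be a nonnegative submodular quadratic on $[0,1]^\nu$ with $F(0)=F(\one)=0$. There is a random function $G=F+\sum_bt_bp_b$, with finitely many outcomes and with each $p_b$ of the form \eqref{eq:p}, such that:
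\begin{itemize}
\item[(i)] $G\geq0$ on the box, $G$ vanishes on a nondecreasing polygonal path from $0$ to $\one$, and $G$ is quadratic on the box spanned by each segment of this path;
\item[(ii)] $F-\E G$ is a nonnegative combination of the functions $x_i(1-x_i)$;
\item[(iii)] $\E\sum_b|t_bp_b(x)|\leq4\nu^2F(x)$ for all $x\in[0,1]^\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
We maintain a nonnegative function $G$ and a chain of zeros $0=s^0\leq s^1\leq\dots\leq s^e=\one$ such that $G$ is quadratic on each box $[s^{j-1},s^j]$. We call these boxes \emph{links}. Initially $G=F$ and $e=1$. For any submodular $G$ that vanishes on the chain, applying submodularity to the pairs $x\wedge s^j$, $s^{j-1}$ and summing gives
\begin{equation}\label{eq:links}
G(x)\geq\sum_jG\big((x\wedge s^j)\vee s^{j-1}\big).
\end{equation}
So nonnegativity only has to be checked on the links.

For a link $[s,s']$, let
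\[
K:=\{k:s_k<s_k',\ \partial_kG(s)>0\},\qquad L:=\{l:s_l<s_l',\ \partial_lG(s')<0\}.
\]
Both $s$ and $s'$ minimize $G$ over the box. Hence $s_k=0$ for $k\in K$, and $s'_l=1$ for $l\in L$. Moreover $G(s+\tau(s'-s))$ is a multiple of $\tau(1-\tau)$. Comparing its slopes at the two ends shows that either $K=L=\emptyset$ and $G$ vanishes on this segment, or both sets are nonempty. In the first case we call the link \emph{finished}.

\emph{One step.} Take an unfinished link, $k\in K$ and $l\in L$. Let $p$ be given by \eqref{eq:p} with $a=s_k'$ and $a'=s_l$. It vanishes whenever $x\leq s$ or $x\geq s'$, hence on all other links. The set $\{t:G+tp\geq0\}$ is a closed interval containing $0$. If $k\neq l$, then $p$ takes both signs and the interval is bounded. We then let $t$ be a random endpoint with mean zero. If $k=l$, then $p=2x_k(1-x_k)$, and we let $t$ be the left endpoint. Since $tp\geq-G$, in both cases
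\begin{equation}\label{eq:step}
\E|tp(x)|\leq2G(x)\qquad\forall x\in[0,1]^\nu.
\end{equation}
Replace $G$ by $G+tp$. No set $K$ or $L$ changes, except that $k$ or $l$ may leave.

Suppose that neither leaves. We claim that $G$ now has a third zero in $[s,s']$. If not, $s$ is an isolated zero in the link. On directions $y\geq0$ of the link with $y_K=0$, the gradient term at $s$ vanishes, so the quadratic term is strictly positive. On the coordinates in $K$ the gradient is positive. It follows that $G(s+y)\geq\varrho(y_k+|y|^2)$ near $s$, for some $\varrho>0$. Thus $|p|$ is at most a constant times $G$ near $s$. The same holds near $s'$, and on the rest of the link by compactness. By \eqref{eq:links}, $t$ was not an endpoint, which is a contradiction.

In this situation we insert a third zero $s''$ into the chain. If exactly one of the two new links is finished, we first prolong its segment as far as $[s,s']$ allows and take the new end as $s''$. This is still a zero because $G$ is quadratic on $[s,s']$. The other new link then has smaller dimension than $[s,s']$. The two new sets $K$ are disjoint subsets of the old one, since $s''_k=s_k$ implies $\partial_kG(s'')\leq\partial_kG(s)$. The same is true for $L$.

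\emph{Termination.} Consider the sum of $(2|K|-1)\dim[s,s']+|L|$ over the unfinished links. It starts at no more than $2\nu^2$, and by the above it decreases at every step. When it reaches zero, (i) holds. Only the steps with $k=l$ change the mean of $G$, which gives (ii). In particular $\E G\leq F$ at all times, so summing \eqref{eq:step} over the steps gives (iii).
\end{proof}

\subsection{Oscillation of the second derivatives}

For a piecewise quadratic $g$, let $\osc_Jg''$ be the largest difference between two values of $g''$ on $J$, ignoring finitely many points.

\begin{lemma}\label{lem:osc}
Let $F=\sum_iF_i(x_i)-\sum_{i<j}w_{ij}x_ix_j$ be as in Lemma~\ref{lem:path}. There are piecewise quadratic $C^1$ functions $g_{ij}$, $i\neq j$, with $g_{ij}=0$ whenever $w_{ij}=0$, such that
\[
\Phi_{ij}:=g_{ij}(x_i)+g_{ji}(x_j)-w_{ij}x_ix_j\geq0
\]
and $F-\sum_{i<j}\Phi_{ij}$ is a sum of nonnegative univariate functions. Moreover, for all $0\leq\alpha\leq\beta\leq\one$ and $d>0$,
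\[
d^2\osc_{[\alpha_i+d,\,\beta_i-d]}g_{ij}''\leq C\nu^2F\langle\alpha,\beta\rangle.
\]
\end{lemma}

\begin{proof}
Fix an outcome $G=\sum_iG_i(x_i)-\sum_{i<j}w_{ij}x_ix_j$ of Lemma~\ref{lem:path}, with path $\gamma$. Define $g^G_{ij}(\gamma_i(\tau)):=w_{ij}\int_0^\tau\gamma_j\,d\gamma_i$. For $\tau\leq\tau'$, integration by parts gives Young's inequality
\[
g^G_{ij}(\gamma_i(\tau))+g^G_{ji}(\gamma_j(\tau'))-w_{ij}\gamma_i(\tau)\gamma_j(\tau')=w_{ij}\int_\tau^{\tau'}(\gamma_i-\gamma_i(\tau))\,d\gamma_j\geq0.
\]
Every point of $\gamma$ minimizes $G$, so
\begin{equation}\label{eq:stat}
G_i'(\gamma_i)=\sum_{j\neq i}w_{ij}\gamma_j\qquad\text{whenever }0<\gamma_i<1.
\end{equation}
Hence $\sum_jg^G_{ij}=G_i-G_i(0)$, and the pair terms add up to $G$. The derivatives $(g_{ij}^G)'$ are nondecreasing and have a continuous sum, so each is continuous. Put $g_{ij}:=\E g_{ij}^G$. By Lemma~\ref{lem:path}(ii), only the oscillation bound remains.

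Let $H$ be the Hessian of $F$ and $q(u):=u^\top Hu$, so that $\Delta F(x,y)=q(y-x)/4$. Let $\Pi:=-\sum_b|t_b|p_b$ and $\Theta:=\Delta\Pi(\alpha,\beta)$. The separable functions $\Pi$ and $\Pi\pm(G-F)$ are convex. Each $\Pi_j''$ is a nonnegative combination of indicators of closed half-lines, and
\begin{equation}\label{eq:tent}
\Theta=\sum_j\int_{\alpha_j}^{\beta_j}\Pi_j''(\xi)\min\{\xi-\alpha_j,\beta_j-\xi\}\,d\xi,\qquad \E\Theta\leq8\nu^2F\langle\alpha,\beta\rangle.
\end{equation}
The inequality comes from Lemma~\ref{lem:path}(iii).

Take $\xi<\xi'$ in $[\alpha_i+d,\beta_i-d]$, neither of which is the $i$-th coordinate of a vertex of $\gamma$. Let $s\leq s'$ be the points of $\gamma$ with $s_i=\xi$ and $s_i'=\xi'$. Let $v,v'\geq0$ be the directions of $\gamma$ there, scaled so that $v_i=v_i'=1$. The two values of $(g^G_{ij})''$ to be compared are $w_{ij}v_j$ and $w_{ij}v_j'$.

\emph{A test vector.} Put $\bar s:=(s\vee\alpha)\wedge\beta$ and $\bar s':=(s'\vee\alpha)\wedge\beta$, and let
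\[
y:=\bar s-\alpha,\qquad y':=\beta-\bar s',\qquad u:=y\wedge y'.
\]
Then $u_i\geq d$. By \eqref{eq:join}, $G(\bar s)\leq G(\alpha)+G(\beta)$. Using $G\geq0$ and \eqref{eq:tent},
\[
q(y)/4\leq\Delta G(\alpha,\bar s)+\Delta\Pi(\alpha,\bar s)\leq2G(\alpha)+2G(\beta)+\Theta,
\]
and the same bound holds for $y'$. The points $\frac{\alpha+\beta}2\pm\frac{y\vee y'}2$ lie in the box, so $q(y\vee y')\geq-8F(\frac{\alpha+\beta}2)$. Since $q$ is submodular,
\begin{equation}\label{eq:qu}
q(u)\leq q(y)+q(y')-q(y\vee y')\leq16G(\alpha)+16G(\beta)+8\Theta+8F\big(\tfrac{\alpha+\beta}2\big).
\end{equation}

Let $U$ be the support of $u$. For $j\in U$ we have $\alpha_j+u_j\leq s_j\leq s_j'\leq\beta_j-u_j$. Let $D_j$ be the total weight of the half-lines in $\Pi_j''$ that meet $[s_j,s_j']$. Each of them contains $[\alpha_j,\alpha_j+u_j]$ or $[\beta_j-u_j,\beta_j]$. So \eqref{eq:tent} gives $\sum_{j\in U}D_ju_j^2\leq2\Theta$. With $A:=H_{UU}+\mathrm{Diag}(D)$, we obtain
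\begin{equation}\label{eq:Aupper}
u_U^\top Au_U\leq q(u)+2\Theta.
\end{equation}

\emph{A lower bound for the same form.} Near $s_j$ and $s'_j$ we have $G_j''\leq A_{jj}$. The minimizer $s$ of $G$ is interior in the coordinates $U$, so $A\succeq0$. Differentiating \eqref{eq:stat} along $\gamma$ gives $A_{jj}v_j\geq\sum_{k\neq j}w_{jk}v_k$ for $j\in U$, and likewise for $v'$. Hence $\bar v:=v\wedge v'$ satisfies $A\bar v_U\geq0$, and for every $j\neq i$,
\[
(A\bar v_U)_i\geq\max\Big\{\sum_{k\neq i}w_{ik}(v_k-\bar v_k),\ \sum_{k\neq i}w_{ik}(v'_k-\bar v_k)\Big\}\geq w_{ij}|v_j-v_j'|.
\]
Let $U_+:=\{j\in U:\bar v_j>0\}$, which contains $i$. The inequality $A\bar v_U\geq0$ forces the entries of $A$ between $U_+$ and $U\setminus U_+$ to vanish. The second diagonal block is positive semidefinite, and expanding the form on the first block yields
\[
u_U^\top Au_U\geq\sum_{j\in U_+}(A\bar v_U)_j\frac{u_j^2}{\bar v_j}+\sum_{\substack{j,k\in U_+\\j<k}}w_{jk}\bar v_j\bar v_k\Big(\frac{u_j}{\bar v_j}-\frac{u_k}{\bar v_k}\Big)^2\geq d^2\max_{j\neq i}w_{ij}|v_j-v_j'|.
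\]
Combine this with \eqref{eq:qu} and \eqref{eq:Aupper}, and take expectations using $\E G\leq F$ and \eqref{eq:tent}.
\end{proof}

We will also need to decompose a quadratic plus a few univariate ramps. A \emph{knot} of $F$ is a point $\theta\in(0,1)$ at which some $F_k''$ jumps. We write $k(\theta)$ for its coordinate and $\kappa_\theta$ for the jump, and put
\[
\mathcal J(\alpha,\beta):=\sum_\theta|\kappa_\theta|\,\big(\min\{\theta-\alpha_{k(\theta)},\,\beta_{k(\theta)}-\theta\}\big)_+^2.
\]

\begin{proposition}\label{prop:decomp}
Let $F=\sum_iF_i(x_i)-\sum_{i<j}w_{ij}x_ix_j$ be nonnegative on $[0,1]^n$, with $w\geq0$. Suppose that the $F_i$ are piecewise quadratic and $C^1$, with at most nine knots in total. Then $F=\sum_{i<j}\Phi_{ij}$, where $\Phi_{ij}=g_{ij}(x_i)+g_{ji}(x_j)-w_{ij}x_ix_j\geq0$, the $g_{ij}$ are piecewise quadratic and $C^1$, and for all $0\leq\alpha\leq\beta\leq\one$ and $d>0$,
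\[
d^2\osc_{[\alpha_i+d,\,\beta_i-d]}g_{ij}''\leq Cn^3\big(F\langle\alpha,\beta\rangle+\mathcal J(\alpha,\beta)\big).
\]
\end{proposition}

\begin{proof}
Write $F$ as a quadratic plus $\sum_\theta\frac{|\kappa_\theta|}2\mathrm{dist}(x_{k(\theta)},T_\theta)^2$, where $T_\theta$ is $[0,\theta]$ or $[\theta,1]$ according to the sign of $\kappa_\theta$. Replace each squared distance by $(x_{k(\theta)}-y_\theta)^2$, with a new variable $y_\theta\in T_\theta$. This gives a nonnegative submodular quadratic $F^1$ on a box.

Any pair $\alpha\leq\beta$ extends to an ordered pair on which $F^1\langle\cdot,\cdot\rangle\leq F\langle\alpha,\beta\rangle+\mathcal J(\alpha,\beta)$. Indeed, let $k=k(\theta)$. If $(\alpha_k+\beta_k)/2\in T_\theta$, take for $y_\theta$ the projections of $\alpha_k$ and $\beta_k$ onto $T_\theta$. Otherwise take $y_\theta=\theta$ at both ends.

Rescale the new variables to $[0,1]$ and let $\zeta$ be the vector of all variables. With two further variables $z_0,z_1\in[0,1]$ and a large number $\lambda$, put
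\[
F^2:=F^1(\zeta)+(1-z_0)\Big(\lambda\sum_j\zeta_j-F^1(0)\Big)+z_1\Big(\lambda\sum_j(1-\zeta_j)-F^1(\one)\Big).
\]
This quadratic is submodular and vanishes at $0$ and $\one$. For large $\lambda$ it is nonnegative at the four binary values of $(z_0,z_1)$, hence on the whole box. It equals $F^1$ at $(z_0,z_1)=(1,0)$.

Apply Lemma~\ref{lem:osc} to $F^2$. Then set $(z_0,z_1)=(1,0)$ and let $y_\theta$ be the projection of $x_{k(\theta)}$ onto $T_\theta$. Every nonzero term that involves a new variable becomes a nonnegative function of at most one $x_i$. So $F=\sum_{i<j\leq n}\Phi_{ij}+\sum_i\Phi_i(x_i)$ with $\Phi_i\geq0$, and the $g_{ij}$ obey the required bound with $Cn^2$ in place of $Cn^3$. Up to a constant, $\Phi_i=F_i-\sum_{j\leq n}g_{ij}$, so $\Phi_i$ obeys the bound with $Cn^3$. Absorb each $\Phi_i$ into one of the functions $g_{ij}$.
\end{proof}

\section{Locating a coordinate from a constant number of observables}\label{sec:decode}

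From now on, fix $(Q,c)\in\mathcal N_\infty^n$ and let
\[
f(x):=\frac{x^\top Qx+c^\top x-\mathrm{opt}(Q,c)}{3n^2},\qquad S_m:=\{x\in[0,1]^n:f(x)\leq4^{-m}\}\quad(0\leq m\leq N).
\]
Then $0\leq f\leq1$ on the box, and $f$ is $1$-Lipschitz for the $\ell_\infty$ norm on $[-\frac14,\frac54]^n$. The objects below depend on $f$, but they occur only in the analysis.

\subsection{Blocks and anchors}

For a coordinate $i$ and an interval $J$, let
\[
\omega_i(J):=\min\big\{f\langle\alpha,\beta\rangle:\ 0\leq\alpha\leq\beta\leq\one,\ J\subseteq[\alpha_i,\beta_i]\big\},
\]
with $\omega_i(J)=\infty$ if $J\not\subseteq[0,1]$. The absolute constant $C_0\geq3$ below is fixed in the proof of Lemma~\ref{lem:anchor}.

\begin{definition}\label{def:block}
A dyadic interval $I$ is \emph{$m$-flat} for coordinate $i$ if some dyadic interval $I^*\supseteq I$ satisfies
\begin{equation}\label{eq:flat}
\omega_i(3I^*)\,|I|^2/|I^*|^2\leq C_0n4^{-m}.
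\end{equation}
The \emph{blocks} of level $m$ are the maximal $m$-flat dyadic intervals that meet $[\eta,1-\eta)$. Each block carries its coordinate and its level as labels. A block of level $m$ with center $z$ and length $d$ is \emph{live} if some $x\in S_m$ has $|x_i-z|\leq2d$.
\end{definition}

Since $f\leq1$, an interval is $0$-flat exactly when $3I\subseteq[0,1]$. So the blocks of level $0$ are $[2^{-\ell},2^{1-\ell})$ and $[1-2^{1-\ell},1-2^{-\ell})$ for $2\leq\ell\leq2N$. An $m$-flat interval is $(m-1)$-flat, and both halves of an $(m-1)$-flat interval are $m$-flat. Therefore the blocks of each level partition $[\eta,1-\eta)$, and each block $I$ of level $m\geq1$ is the whole or one half of a block $I^-$ of level $m-1$, its \emph{parent}. All blocks have length at least $2^{-3N}$, and the parent of a live block is live.

For a block $I$ of level $m$ with center $z$ and length $d$, maximality gives
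\begin{equation}\label{eq:growth}
\omega_i([z-\rho,z+\rho])>C_0n4^{-m}\max\{1,(\rho/8d)^2\}\qquad\forall\rho\geq4d.
\end{equation}
To see this, assume that the interval lies in $[0,1]$, and take the dyadic $J\supseteq I$ with $\rho/4<|J|\leq\rho/2$. Then $3J\subseteq[z-\rho,z+\rho]$. Also $J$ contains the dyadic interval of length $2d$ around $I$, which is not $m$-flat.

\begin{lemma}\label{lem:anchor}
Let $I$ be a live block of level $m$ for coordinate $i$, with center $z$ and length $d$. There are coordinates $k,k'$ and numbers $a,a'\in\{2\}\cup\{2^{-\ell}:1\leq\ell\leq3N+1\}$ such that every $x\in S_m$ satisfies
\begin{align*}
x_i\leq z+2d&\ \Rightarrow\ x_k\leq a/2, & x_i\geq z+44d&\ \Rightarrow\ x_k\geq2a,\\
x_i\geq z-2d&\ \Rightarrow\ 1-x_{k'}\leq a'/2, & x_i\leq z-44d&\ \Rightarrow\ 1-x_{k'}\geq2a'.
\end{align*}
Moreover, the total number of live blocks is at most $\Lambda$.
\end{lemma}

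We call $(k,a)$ and $(k',a')$ the \emph{anchors} of $I$.

\begin{proof}
We prove the first line. The second follows by the reflection $x\mapsto\one-x$. If no $x\in S_m$ has $x_i\geq z+44d$, take $a=2$. Otherwise, let $s$ be the componentwise maximum of $S_m\cap\{x_i\leq z+2d\}$, let $y$ be the componentwise minimum of $S_m\cap\{x_i\geq z+44d\}$, and let $s':=s\vee y$. The point $s$ is a join of $n$ points of $S_m$, and $y$ is a meet of $n$ such points. So \eqref{eq:join} gives $f(s),f(s')\leq2n4^{-m}$.

Let $\lambda:=2^{-3N-1}$. If $s_k'>8s_k+4\lambda$ for some $k$, then $y_k=s_k'$, and the power of two $a\in(y_k/4,y_k/2]$ has the required properties.

Suppose that there is no such $k$. Then every coordinate of $\alpha:=s-(s'-s)/7$ exceeds $-\lambda$, and $\alpha_i\leq z-4d$. As $z-4d$ is a multiple of $\lambda$, it is nonnegative. The quadratic $\tau\mapsto f(s+\tau(s'-s))$ is at least $-\lambda$ at $\tau=-\frac17$ and $\tau=\frac12$, and it lies in $[0,2n4^{-m}]$ at $\tau=0$ and $\tau=1$. These bounds limit its leading coefficient from both sides, so it is at most $Cn4^{-m}$ on $[-\frac17,1]$. By the Lipschitz bound, $f\langle\alpha\vee0,s'\rangle\leq C_0n4^{-m}$ for an absolute constant $C_0$, which we now fix. This contradicts \eqref{eq:growth} with $\rho=4d$.

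For the count, consider two live blocks with the same coordinate, level and length $d$, and with centers $z'\geq z+46d$. A point witnessing that the second block is live has $z+44d\leq x_i\leq z'+2d$. Hence the two blocks cannot share the anchor $(k,a)$. So there are at most $46n(3N+2)$ live blocks for each coordinate, level and length.
\end{proof}

\subsection{Decoding events and their mismatches}

For a block $I$ of level $0$, let $Z_I:=\one[x_i\in I]$, which is an event. For a live block of level $m\geq1$ and length $d$, let
\[
Z_I:=\one[x_k<a]\cdot\one[x_{k'}\geq1-a']\cdot\one\big[\lfloor x_i/d\rfloor\equiv(\min I)/d\ \ (\mathrm{mod}\ 64)\big].
\]
For all other blocks let $Z_I:=0$. By Lemma~\ref{lem:anchor}, $Z_I$ equals $\one[x_i\in I]$ on $S_m$, although it depends on only three observables. Outside $S_m$ it may be wrong. We measure this by comparing consecutive levels. For a block of positive level, define the events
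\[
Y_I:=Z_{I^-}\cdot\one[x_i^{I^-}\in I],\qquad D_I:=|Y_I-Z_I|.
\]
At most $\Lambda$ of them are nonzero. Fix a feasible $\cL$, and put
\[
v_m:=\sum_{I\text{ of level }1,\dots,m}\cL[D_I],\qquad V:=\max_{0\leq m\leq N}4^{-m}v_m,
\]
where the sum includes all coordinates and $v_0=0$.

\begin{lemma}\label{lem:decode}
Fix a coordinate $i$ and a level $\mu$, and let $J\neq J'$ be blocks of this coordinate and level.
\begin{itemize}
\item[(i)] $1-\sum_JZ_J=\sum_I(Y_I-Z_I)$, where $I$ ranges over the blocks of coordinate $i$ of levels $1,\dots,\mu$.
\item[(ii)] $\cL[Z_J(1-Z_I)]\leq v_\mu$ for every ancestor $I$ of $J$.
\item[(iii)] For every $b$, the event $E_b$ that $x_i$ and $x_i^J$ differ in the $b$-th digit satisfies $\cL[Z_JE_b]\leq v_\mu$.
\item[(iv)] $\cL[Z_JZ_{J'}]\leq2v_\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
The events $Y_I$ of the children of a block add up to the event $Z$ of that block, so (i) is a telescoping sum. For (ii), write $Z_J(1-Z_I)=Z_J(Z_J-Z_I)$, telescope along the ancestors $I'$ of $J$, and use $Z_{I'}-Z_{I'^-}\leq D_{I'}$. Each digit prescribed by $J$ is either prescribed by its ancestor of level $0$, or is the last digit prescribed by $J$ or by another ancestor. The event $Z$ of that block checks this digit, so (ii) implies (iii). Finally, $J$ and $J'$ prescribe different values for some digit, so (iii) implies (iv).
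\end{proof}

\section{A gap of $\epsilon$ with size polynomial in $n$ and $\log(1/\epsilon)$}\label{sec:main}

\subsection{Transferring the decomposition to the SDP}

Cut every block into $M$ equal dyadic \emph{pieces}. For a function $g$ of $x_i$, let $g_m$ be the function that is quadratic on each piece of level $m$ and interpolates $g$ at the two ends and the midpoint of that piece. The \emph{surrogate} of $g$ of depth $\mu\leq N$ is
\begin{align}
\widehat g&:=g_0(x_i)+\sum_{m=1}^\mu\ \sum_{I\text{ of level }m}Z_I\,(g_m-g_{m-1})(x_i^I)\nonumber\\
&\phantom{:}=\sum_{J\text{ of level }\mu}Z_J\,g_\mu(x_i^J)+\sum_{m=1}^\mu\ \sum_{I\text{ of level }m}(Y_I-Z_I)\,g_{m-1}(x_i^I).\label{eq:surrogate}
\end{align}
It is a sum of local functions, it depends linearly on $g$, and it equals $g$ if $g$ is quadratic. We call $g$ \emph{$\delta$-regular} if, for every piece $P$ of every level $m\leq\mu$, the interpolating quadratic of $P$ differs from $g$ by at most $\delta4^{-m}$ on $3P$.

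The next proposition says that a nonnegative function of two variables stays nearly nonnegative when it is replaced by its surrogate. Its proof is given in Appendix~\ref{app:pair}.

\begin{proposition}\label{prop:pair}
Suppose that $g(x_i)+\tilde g(x_j)-wx_ix_j\geq0$ on $[0,1]^2$, where $i\neq j$ and $g,\tilde g$ are continuous and $\delta$-regular for some $\delta>0$. Then, for every event $E$,
\[
\cL\big[E\,(\widehat g+\widehat{\tilde g}-wx_ix_j)\big]\geq-\Lambda\delta\big(4^{-\mu}\cL[E]+V\big).
\]
\end{proposition}

For $F$ as in Proposition~\ref{prop:decomp}, let $\widehat F:=\sum_i\widehat F_i-\sum_{i<j}w_{ij}x_ix_j$.

\begin{lemma}\label{lem:transfer}
Let $F$ be as in Proposition~\ref{prop:decomp}, and let $0\leq\Omega\leq4^{-\mu}$. Suppose that $F\leq f+\Omega$ on the box and that $\mathcal J(\alpha,\beta)\leq C(f\langle\alpha,\beta\rangle+\Omega)$ for all $\alpha\leq\beta$. Then, for every event $E$,
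\[
\cL[E\widehat F]\geq-\Lambda M^{-2}\big(4^{-\mu}\cL[E]+V\big).
\]
\end{lemma}

\begin{proof}
Take the decomposition of Proposition~\ref{prop:decomp}. Let $I$ be a block of level $m\leq\mu$ for coordinate $i$, and let $I^*$ be as in \eqref{eq:flat}. Apply the oscillation bound with $d=|I^*|/2$ and a pair $(\alpha,\beta)$ that attains $\omega_i(3I^*)$. This gives
\[
\osc_{2I^*}g_{ij}''\leq Cn^3\,\frac{\omega_i(3I^*)+\Omega}{|I^*|^2}\leq\frac{Cn^44^{-m}}{|I|^2}.
\]
A piece $P$ of $I$ has length $|I|/M$, and $3P\subseteq2I^*$. The interpolation error on $3P$ is at most $C|P|^2\osc_{3P}g_{ij}''$. So every $g_{ij}$ is $Cn^4M^{-2}$-regular. Sum Proposition~\ref{prop:pair} over all pairs.
\end{proof}

Taking $F=f$, $\Omega=0$ and $\mu=N$, and using $\widehat f=f$, we obtain for every event $E$
\begin{equation}\label{eq:almost}
\cL[Ef]\geq-\Lambda M^{-2}(\eta+V).
\end{equation}

\subsection{Bounding the mismatches}

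It remains to bound $V$. A mismatch at level $m$ occurs only at points where $f>4^{-m}$. We show that the relaxation recognizes this, by applying Lemma~\ref{lem:transfer} to $f$ plus suitable ramps.

\begin{proposition}\label{prop:V}
There is an absolute constant $C_1$ such that, if $M\geq(2nN)^{C_1}$, every feasible $\cL$ satisfies $\cL[f]\geq-\eta$.
\end{proposition}

\begin{proof}
We may assume $\cL[f]\leq0$. Applying \eqref{eq:almost} to the complement of an event $A$ then gives
\begin{equation}\label{eq:upper}
\cL[Af]\leq\Lambda M^{-2}(\eta+V).
\end{equation}
Fix a level $m\geq1$ and let $\mu:=\max\{m-h,0\}$. Then $4^{-\mu}\leq M4^{-m}$ and $4^{-m}v_\mu\leq V/M$. In Steps 1--3, $I$ is a block of coordinate $i$ and positive level $m'\in\{m-1,m\}$, with center $z$ and length $d$. We put $\Omega:=4^{-m'}$, and $J$ is a block of coordinate $i$ and level $\mu$.

\emph{Step 1: forbidden pairs.} If $I$ is live, consider the following four pairs $(E,T)$ of an event and an interval:
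\[
(x_k\geq a,\ I),\quad(x_{k'}<1-a',\ I),\quad(x_k<a,\ [z+45d,1]),\quad(x_{k'}\geq1-a',\ [0,z-45d)).
\]
If $I$ is not live, consider the single pair $(1,I)$. Fix one pair, and let $x_l$ be the coordinate that $E$ refers to. By Lemma~\ref{lem:anchor} and Definition~\ref{def:block}, there are piecewise quadratic $C^1$ functions $\varphi,\psi$ with values in $[0,1]$ such that
\[
\varphi=1\text{ on }T,\qquad\psi=1\text{ on the interval defining }E,\qquad\varphi(x_i)\psi(x_l)=0\text{ on }S_{m'}.
\]
Here $\varphi$ changes only across one or two intervals of length $d$, lying within $45d$ of $z$. The function $\psi$ is constant, or changes only across $[a/2,a]$, across $[a,2a]$, or across the mirror image of such an interval for $a'$. Each ramp has at most three knots, with jumps at most $C$ divided by its squared width.

The function $F:=f+\Omega(1-\varphi(x_i)-\psi(x_l))$ is nonnegative, both on $S_{m'}$ and off it, and $F\leq f+\Omega$. Each knot of $\psi$ contributes at most $C\Omega$ to $\mathcal J(\alpha,\beta)$, since its distance to $\{0,1\}$ is at most a constant times the width of its ramp. A knot $\theta$ of $\varphi$ contributes at most $C\Omega\rho^2/d^2$, where $\rho=(\min\{\theta-\alpha_i,\beta_i-\theta\})_+$. If $\rho\leq90d$, this is at most $C\Omega$. Otherwise $[z-\rho/2,z+\rho/2]\subseteq[\alpha_i,\beta_i]$, and \eqref{eq:growth} bounds it by $Cf\langle\alpha,\beta\rangle$. So Lemma~\ref{lem:transfer} applies to $F$ at depth $\mu$.

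\emph{Step 2: forbidden pairs have small weight.} Let $A:=E\cdot Z_J\cdot\one[x_i^J\in T]$. We first check that $T\cap J$ is a union of pieces of $J$, so that $A$ is an event. Suppose that $J$ comes within $45d$ of $z$ and that $|J|\geq90d$. With $J^*$ as in \eqref{eq:flat}, the interval $3J^*$ contains $[z-|J^*|/2,z+|J^*|/2]$. Comparing \eqref{eq:flat} with \eqref{eq:growth} gives $|J|\leq16\cdot2^hd$. Thus every $J$ within $45d$ of $z$ has pieces of length at most $90\cdot2^hd/M\leq d/2$. The endpoints of $T$ are multiples of $d/2$, so the claim follows.

Now $\widehat F=f-\Omega+\Omega\,\widehat{(1-\varphi)}+\Omega\,\widehat{(1-\psi)}$. We bound the last two surrogates on $A$ by means of \eqref{eq:surrogate}, in which all interpolants are $C$-bounded. The terms with a factor $Y-Z$ contribute at most $Cv_\mu$. For $1-\varphi$, the term of the block $J$ vanishes on $A$, and every other block of level $\mu$ contributes at most $Cv_\mu$ by Lemma~\ref{lem:decode}(iv). For $1-\psi$, each block of level $0$ lies either inside or outside the interval defining $E$. In the first case its descendants contribute zero. In the second case each contributes at most $Cv_\mu$ by Lemma~\ref{lem:decode}(ii). Lemma~\ref{lem:transfer} therefore yields
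\[
\Omega\,\cL[A]\leq\cL[Af]+\Lambda\Omega v_\mu+\Lambda M^{-2}\big(M\Omega\,\cL[A]+V\big).
\]
For $M\geq2\Lambda$, the term with $\cL[A]$ on the right can be absorbed on the left. Using \eqref{eq:upper} and $4^{-m}\leq\Omega\leq4^{1-m}$, we get
\begin{equation}\label{eq:forbidden}
4^{-m}\cL[A]\leq\Lambda(\eta+V)/M.
\end{equation}

\emph{Step 3: $Z_I$ agrees with the fold into $J$.} Suppose that $Z_J=1$ and that $x_i$ and $x_i^J$ agree in the at most six digits that determine $\lfloor x_i/d\rfloor\bmod64$. If $x_i^J\in I$ and $Z_I=0$, then $I$ is not live or an anchor condition fails. If $x_i^J\notin I$ and $Z_I=1$, then $|x_i^J-z|\geq63d$ while both anchor conditions hold. In each case one of the events $A$ occurs. By (R1), \eqref{eq:forbidden} and Lemma~\ref{lem:decode}(iii),
\begin{equation}\label{eq:agree}
4^{-m}\cL\big[Z_J\,\big|Z_I-\one[x_i^J\in I]\big|\big]\leq\Lambda(\eta+V)/M.
\end{equation}
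This also holds when $m=1$ and $I$ has level $0$, since the left side is then zero.

\emph{Step 4: closing the estimate.} Let $I$ have level $m$. If $Z_I=\one[x_i^J\in I]$ and $Z_{I^-}=\one[x_i^J\in I^-]$, then $D_I=0$, because $x_i^J\in I^-$ implies $x_i^{I^-}=x_i^J$. So \eqref{eq:agree}, applied to $I$ and $I^-$, bounds $4^{-m}\cL[Z_JD_I]$. Lemma~\ref{lem:decode}(i) gives $\cL[D_I]\leq\sum_J\cL[Z_JD_I]+v_\mu$. Summing over the at most $\Lambda$ relevant blocks and over the levels, we conclude that
\[
V\leq\Lambda(\eta+V)/M.
\]
For $M\geq2\Lambda$ this forces $V\leq\eta$. Then \eqref{eq:almost} with $E=1$ gives $\cL[f]\geq-2\Lambda M^{-2}\eta\geq-\eta$.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{theorem}\label{thm:main}
For every $n\geq1$ and every rational $\epsilon\in(0,\frac12]$, one can construct, in time polynomial in $n$ and the encoding length of $\epsilon$, a rational SDP of size $(n\log(2/\epsilon))^{O(1)}$ whose feasible region projects onto a set $\mathcal R_{n,\epsilon}\supseteq\mathcal M_n$ with
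\[
\mathrm{opt}(Q,c)-\epsilon\ \leq\min_{(\bar x,\bar X)\in\mathcal R_{n,\epsilon}}Q\bullet\bar X+c^\top\bar x\ \leq\ \mathrm{opt}(Q,c)\qquad\forall(Q,c)\in\mathcal N_\infty^n.
\]
\end{theorem}

\begin{proof}
Let $N$ be the least integer with $9n^24^{-N}\leq\epsilon$, and let $h\geq8$ be the least integer with $4^h\geq(2nN)^{C_1}$. Let $\mathcal R_{n,\epsilon}$ be the digit relaxation. It contains $\mathcal M_n$, which gives the upper bound. By Definition~\ref{def:relax} and Proposition~\ref{prop:V}, each of its points satisfies
\[
Q\bullet\bar X+c^\top\bar x\geq\mathrm{opt}(Q,c)+3n^2\cL[f]-6n^2\eta\geq\mathrm{opt}(Q,c)-9n^2\eta.
\]

The SDP has one variable for each product of at most $2r$ features. There are $(nBM)^{O(1)}=(2nN)^{O(1)}$ such products. The variables must satisfy the linear relations that hold among these products on $\Gamma^n$. These relations form the kernel of the Gram matrix of the products under the uniform distribution. Each Gram entry factors over the coordinates, and each factor is found by counting the integers in an interval that have prescribed digits in prescribed positions. One scan of the $B$ digits performs this count. So the SDP can be written down in polynomial time.
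\end{proof}

\begin{corollary}\label{cor:hull}
Let $\mathbb B:=\{(x,X):\sum_i|x_i|+\sum_{i,j}|X_{ij}|\leq1\}$. Then
\[
\mathcal M_n+\mathcal D_n\ \subseteq\ \mathcal R_{n,\epsilon}+\mathcal D_n\ \subseteq\ \mathcal M_n+\mathcal D_n+\epsilon\,\mathbb B.
\]
\end{corollary}

\begin{proof}
The first inclusion is clear. For the second we use the separation argument of \citet{zw}. Suppose that a point of $\mathcal R_{n,\epsilon}$ lies outside the closed convex set on the right. Separate it strictly by some $(Q,c)$ whose largest entry has absolute value $1$. This functional is bounded below on $\mathcal D_n$, so $(Q,c)\in\mathcal N_\infty^n$. Its minimum over the set on the right is $\mathrm{opt}(Q,c)-\epsilon$, which contradicts Theorem~\ref{thm:main}.
\end{proof}

The accuracy is enough to recover exact solutions. The complexity of \eqref{eq:qp} was raised as a question by \citet{bnw}.

\begin{corollary}\label{cor:exact}
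For all $n,b\geq1$ there is one SDP feasible region, of size polynomial in $n$ and $b$, with the following property. For every submodular instance with integer coefficients of absolute value at most $2^b$, the number $\mathrm{opt}(Q,c)$ is obtained from the SDP value by continued fraction rounding. In particular, rational instances of \eqref{eq:qp} can be solved exactly in polynomial time through this relaxation.
\end{corollary}

\begin{proof}
Take a face of least dimension that contains a minimizer. The Hessian on this face is nonsingular, since otherwise a line of minimizers would reach a smaller face. By Cramer's rule, $\mathrm{opt}(Q,c)$ has denominator at most a known number $D=2^{\mathrm{poly}(n,b)}$. Apply Theorem~\ref{thm:main} with $\epsilon=2^{-b}/(8D^2)$. The SDP value is then within $1/(8D^2)$ of $\mathrm{opt}(Q,c)$, and an approximation of it to the same accuracy determines $\mathrm{opt}(Q,c)$.

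Such an approximation is computable in polynomial time by the ellipsoid method \citep{gls}. To see this, choose bases of $\mathcal V_r$ and $\mathcal V_{2r}$ among the products of features. The coordinates of a feasible $\cL$ lie in $[-1,1]$ by Cauchy--Schwarz. The uniform distribution on $\Gamma^n$ gives a rational feasible point with a positive definite moment matrix, hence a feasible ball of radius $2^{-\mathrm{poly}(n,b)}$ in the hyperplane $\cL[1]=1$.

To find a minimizer, go through the variables and fix each at $0$ or $1$ whenever this preserves the optimal value. All minimizers on the resulting face lie in its relative interior. So the Hessian on it is nonsingular, and one linear system gives the solution.
\end{proof}

\section{Conclusion}

In dimension $n\geq4$, linear cuts in the variables $(x,X)$ can reduce the worst-case SDP gap of submodular BCQP only at a polynomial rate. With auxiliary variables, a single SDP of polynomial size makes the gap exponentially small in every dimension. Our relaxation is not exactly tight, and its size is a polynomial of large degree. Two questions follow. The first is whether a polynomial-size SDP can have gap exactly zero on all submodular instances of a given bit length. The second is whether the threshold observables alone, without digit windows, already give exponential accuracy, which would bring the construction much closer to computational use.

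\section{Code and Data Disclosure}

The paper uses no data, and no proof relies on a computer calculation.

\begin{thebibliography}{99}\small

\bibitem[Anstreicher and Burer(2010)]{ab}
K.~M. Anstreicher and S.~Burer. Computable representations for convex hulls of low-dimensional quadratic forms. \emph{Mathematical Programming}, 124, 2010.

\bibitem[Axelrod et~al.(2020)]{als}
B.~Axelrod, Y.~P. Liu, and A.~Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In \emph{SODA}, 2020.

\bibitem[Bach(2018)]{bach18}
F.~Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. In \emph{NeurIPS}, 2018.

\bibitem[Bach(2019)]{bach19}
F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019.

\bibitem[Beach et~al.(2020)]{bhh}
B.~Beach, R.~Hildebrand, and J.~Huchette. Compact mixed-integer programming relaxations in quadratic optimization. arXiv:2011.08823, 2020.

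\bibitem[Ben-Tal and Nemirovski(2001)]{btn}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26, 2001.

\bibitem[Bienstock and Mu\~noz(2018)]{bm}
D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM Journal on Optimization}, 28, 2018.

\bibitem[Burer et~al.(2026)]{bnw}
S.~Burer, K.~Natarajan, and R.~Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised September 2026.

\bibitem[Del~Pia and Khajavirad(2026)]{dpk}
A.~Del~Pia and A.~Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

\bibitem[Dey and Khajavirad(2025)]{dk}
S.~S. Dey and A.~Khajavirad. A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435, 2025.

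\bibitem[Dong and Luo(2018)]{dl}
H.~Dong and Y.~Luo. Compact disjunctive approximations to nonconvex quadratically constrained programs. arXiv:1811.08122, 2018.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Ishikawa(2003)]{ishikawa}
H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25, 2003.

\bibitem[Khajavirad(2026)]{khajavirad}
A.~Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545, 2026.

\bibitem[Kim and Kojima(2003)]{kk}
S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Computational Optimization and Applications}, 26, 2003.

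\bibitem[Lasserre(2001)]{lasserre}
J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11, 2001.

\bibitem[Padberg(1989)]{padberg}
M.~Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. \emph{Mathematical Programming}, 45, 1989.

\bibitem[Parrilo(2003)]{parrilo}
P.~A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Mathematical Programming}, 96, 2003.

\bibitem[Powers and St{\o}rmer(1970)]{ps}
R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16, 1970.

\bibitem[Zhang and Wang(2026)]{zw}
J.~Zhang and G.~Wang. On the $\Omega(n)$ SDP relaxation gap for submodular box-constrained quadratic programming. arXiv:2609.03617, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

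Let $\Phi:=g(x_i)+\tilde g(x_j)-wx_ix_j$. Replace $\cL$ by $\cL[E\,\cdot\,]$. Rules (R1)--(R3) persist and the numbers $v_m$ do not increase. So we may take $E=1$, provided that we do not use the normalization $\cL[1]=1$. Put $\delta_m:=2\delta4^{-m}$, so that $\delta_mv_m\leq2\delta V$.

The plan is to write $\Phi$, on every rectangle of a tree, as a square plus nonnegative terms and a small error. We choose the square roots to vary slowly along the tree. We then show that the surrogate of the squares is nearly the square of the surrogate.
\vspace{0.2cm}

\noindent\textbf{Step 1: the tree of cells.}\,\, A \emph{cell} of level $m\leq\mu$ is a product $R=P\times P'$, where $P$ and $P'$ are pieces of blocks $I$ and $J$ of level $m$ for the coordinates $i$ and $j$. The cells form a forest. The parent of $R$ is denoted by $R^-$, each side is at most halved from one level to the next, and $3R\subseteq3R^-\subseteq[0,1]^2$. Let $\chi_R:=\one[x_i^I\in P]\,\one[x_j^J\in P']$ and define
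\[
Z_R:=Z_IZ_J\chi_R,\qquad Y_R:=Y_IY_J\chi_R\quad(m\geq1),\qquad p_R:=(x_i^P,x_j^{P'})\in R.
\]
The events $Y_R$ of the children of a cell $S$ add up to $Z_S$. The event $\chi_R$ checks the last digits of $P$ and $P'$. So the events $\chi_R$ of siblings are disjoint, and $p_R=p_{R^-}$ when $\chi_R=1$. When a polynomial indexed by a cell $R$ is regarded as a function on $\Gamma^n$, it is evaluated at $p_R$.

The number of cells depends on $M$. However, the cells of one pair of blocks have disjoint events $\chi_R$ and share their normalized folds, and only $\Lambda$ pairs of blocks matter. Grouping the cells in this way gives, for $1\leq m\leq k\leq\mu$,
\begin{equation}\label{eq:cells}
\sum_{R\text{ of level }m}\cL\big[|Y_R-Z_R|\big]\leq\Lambda v_m,\qquad
\sum_{R\text{ of level }k}\cL\big[Z_R(1-Z_{R^{(m)}})\big]\leq\Lambda v_k,
\end{equation}
where $R^{(m)}$ is the ancestor of level $m$. The first bound uses $|Y_R-Z_R|\leq\chi_R(D_I+D_J)$. The second follows by telescoping, as in Lemma~\ref{lem:decode}(ii). The same grouping shows that a sum $\sum_RZ_Rq_R$ over one level is $\Lambda A$-bounded if each $q_R$ is a polynomial of degree at most two with $|q_R|\leq A$ on $R$.

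For a family $q=(q_R)$ of polynomials, with $q_{R^-}:=0$ at the roots, put
\begin{equation}\label{eq:bracket}
[q]:=\sum_RZ_R(q_R-q_{R^-})=\sum_{R\text{ of level }\mu}Z_Rq_R+\sum_{R\text{ not a root}}(Y_R-Z_R)q_{R^-}.
\end{equation}
Let $\Phi_R$ be obtained from $\Phi$ by replacing $g$ and $\tilde g$ with their interpolating quadratics on $P$ and $P'$. Then $|\Phi-\Phi_R|\leq\delta_m$ on $3R$. The level-$m$ part of $[\Phi]$ is the level-$m$ part of $\widehat g$ multiplied by $\sum_JZ_J$, plus the symmetric term for $\tilde g$, plus $-wx_ix_j$ when $m=0$. For $m\geq1$ these parts of the surrogates are $\Lambda\delta_m$-bounded. So Lemma~\ref{lem:decode}(i) and (R2) give
\begin{equation}\label{eq:A1}
\big|\cL\big[[\Phi]-(\widehat g+\widehat{\tilde g}-wx_ix_j)\big]\big|\leq\Lambda\delta V.
\end{equation}

\noindent\textbf{Step 2: reduction to squares.}\,\, For a cell $R$ of level $m$, let $t\in\R^2$ be the affine coordinates in which $R$ becomes $[-1,1)^2$, and let $b_R:=4-|t|^2$. Working down from the roots, we choose numbers $\sigma_R\geq0$ such that
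\begin{equation}\label{eq:peel}
\Phi-\sum_S\sigma_Sb_S\geq0\ \text{ on }3R,\qquad
\Psi_R:=\Phi_R-\sum_S\sigma_Sb_S\geq-17\delta_m(1+|t|^2)\ \text{ on }\R^2,
\end{equation}
where $S$ ranges over $R$ and its ancestors. We also require $\sigma_R\leq C_2\delta_m$ unless $R$ is a root, for an absolute constant $C_2$.

Let $\sigma^*\geq0$ be the largest value of $\sigma_R$ that satisfies the first condition. Take $\sigma_R=\sigma^*$ at a root and $\sigma_R=\min\{\sigma^*,C_2\delta_m\}$ elsewhere. In either case $\Psi_R\geq-\delta_m$ on $3R$.

If $\sigma_R=\sigma^*$, the first function in \eqref{eq:peel} has a zero $t_0$ with $|t_0|\leq2$. On any line through $t_0$, parametrized by arclength $\rho$, write $\Psi_R+\delta_m=a_0+a_1\rho+a_2\rho^2$. Then $0\leq a_0\leq2\delta_m$, and the polynomial is nonnegative for $|\rho|\leq1$. So $a_0+a_2\geq|a_1|$, and adding $a_0\rho^2$ makes it nonnegative for all $\rho$. Thus $\Psi_R\geq-\delta_m-2\delta_m|t-t_0|^2$, which implies the second condition.

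If $\sigma_R=C_2\delta_m$, only $|t|\geq3$ needs checking. There,
\[
\Psi_R=\Psi_{R^-}+(\Phi_R-\Phi_{R^-})+C_2\delta_m(|t|^2-4)\geq-C\delta_m|t|^2+\tfrac12C_2\delta_m|t|^2.
\]
We used \eqref{eq:peel} for $R^-$ and the bound $|\Phi_R-\Phi_{R^-}|\leq5\delta_m$ on $3R$. The constant $C$ does not depend on $C_2$, so $C_2=2C$ suffices.

The quadratic $U_R:=\Psi_R+17\delta_m(1+|t|^2)$ is nonnegative on $\R^2$. We have $[\Phi]=[\Psi]+\sum_R\sigma_RZ_Rb_R$, and $\cL[Z_Rb_R]\geq0$ by (R2), because $|t|^2$ is $2$-bounded. Estimating $[U-\Psi]$ with the second form of \eqref{eq:bracket} and with \eqref{eq:cells}, we obtain
\begin{equation}\label{eq:A2}
\cL\big[[\Phi]\big]\geq\cL\big[[U]\big]-\Lambda\delta\big(4^{-\mu}\cL[1]+V\big).
\end{equation}

\noindent\textbf{Step 3: slowly varying square roots.}\,\, For positive semidefinite matrices $\Sigma$ and $\Sigma'$,
\begin{equation}\label{eq:sqrt}
\|(\Sigma'-\Sigma)\Sigma\|_F\leq\|\Sigma'^2-\Sigma^2\|_F,\qquad\|(\Sigma'-\Sigma)^2\|_F\leq3\|\Sigma'^2-\Sigma^2\|_F.
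\end{equation}
For the first inequality, use an eigenbasis of $\Sigma'$ on the left and one of $\Sigma$ on the right. It then reduces entrywise to $|\lambda'-\lambda|\lambda\leq|\lambda'^2-\lambda^2|$. The second follows from $(\Sigma'-\Sigma)^2=\Sigma'^2-\Sigma^2-\Sigma(\Sigma'-\Sigma)-(\Sigma'-\Sigma)\Sigma$.

We choose affine maps $u_R:\R^2\to\R^3$ with $|u_R|^2=U_R$, arbitrarily at the roots. Let $R$ have level $m\geq1$. In the coordinates $t$ of $R$, write $u_{R^-}=O\Sigma\binom1t$ with $O$ orthogonal and $\Sigma\succeq0$. Let $\Sigma'\succeq0$ satisfy $U_R=|\Sigma'\binom1t|^2$, and put
\[
u_R:=O\Sigma'\tbinom1t,\qquad d_R:=u_R-u_{R^-}.
\]
Since $\sigma_R\leq C_2\delta_m$, the coefficients of $U_R-U_{R^-}$ are at most $C\delta_m$ in absolute value. So \eqref{eq:sqrt} gives, for all $t,t'\in\R^2$,
\[
|d_R(t)|\leq C\sqrt{\delta_m}\,(1+|t|),\qquad|d_R(t)\cdot u_{R^-}(t')|\leq C\delta_m(1+|t|)(1+|t'|).
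\]
Let $S=R^{(k)}$ with $k<m$, and let $p\in R$ and $p'$ be a corner of $S$. In the coordinates of $R^{(l)}$, the point $p'$ has size at most $C2^{l-k}$. As $u_S=u_{R^-}-\sum_{k<l<m}d_{R^{(l)}}$, it follows that
\[
|d_R(p)\cdot u_S(p')|\leq CN\sqrt{\delta_m\delta_k}.
\]
Define the $3\times3$ weight matrices
\[
W_R:=\mathrm{Id}+\sum_{k<m}\delta_k^{-1}\sum_{p'\text{ corner of }R^{(k)}}u_{R^{(k)}}(p')\,u_{R^{(k)}}(p')^\top.
\]
They equal the identity at the roots, increase along the tree, and agree on siblings. By the last estimate, and by convexity of the norm,
\begin{equation}\label{eq:weights}
|W_R^{1/2}d_R|\leq\Lambda\sqrt{\delta_m}\ \text{ on }R,\qquad|W_R^{-1/2}u_{R^-}|\leq2\sqrt{\delta_m}\ \text{ on }R^-.
\end{equation}

\noindent\textbf{Step 4: the surrogate of a square is nearly a square.}\,\, Write $R'\prec R$ if $R'$ is a proper descendant of $R$. Define
\begin{gather*}
\widehat u_R:=Z_Ru_R+\sum_{R'\prec R}Z_{R'}d_{R'},\qquad
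\widehat U_R:=Z_RU_R+\sum_{R'\prec R}Z_{R'}(U_{R'}-U_{R'^-}),\\
y_R:=Z_R\widehat u_R,\qquad e_R:=(1-Z_R)\widehat u_R.
\end{gather*}
Then $[U]$ is the sum of $\widehat U_R$ over the roots. For $R$ of level $m\geq1$, let $s_R:=\widehat u_R-Z_Ru_{R^-}$, which is the sum of $Z_{R'}d_{R'}$ over $R$ and its descendants. By \eqref{eq:weights}, both $W_R^{1/2}s_R$ and $W_R^{-1/2}\widehat u_R$ are $\Lambda\sqrt{\delta_m}$-bounded.

We first bound the vectors $e_R$. Split $e_R=(1-Z_R)\sum_{R'\prec R}Z_{R'}d_{R'}$ into at most $\Lambda$ groups, by level and pair of blocks. The terms of one group have disjoint supports. So (R3), (R2), \eqref{eq:weights} and \eqref{eq:cells} give, for $m\geq1$,
\begin{equation}\label{eq:ghost}
\sum_{R\text{ of level }m}\|W_R^{1/2}e_R\|^2\leq\Lambda\sum_{k>m}\delta_kv_k\leq\Lambda\delta V.
\end{equation}

Next, let $A_m^2:=\sum_{R\text{ of level }m}\|W_R^{-1/2}y_R\|^2$. On the event $Y_RZ_R$ we have $Z_{R^-}=1$, and $Z_{R'}=0$ for every other child $R'$ of $R^-$. Hence
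\[
y_R=Y_RZ_R\Big(y_{R^-}-\sum_{R'\text{ sibling of }R}e_{R'}\Big)+(1-Y_R)Z_R\widehat u_R.
\]
The events $Y_RZ_R$ of siblings are disjoint, and $W_R^{-1}\preceq W_{R^-}^{-1}$. So the terms with $y_{R^-}$ contribute at most $A_{m-1}$ to $A_m$. The other two kinds of terms contribute at most $\Lambda\sqrt{\delta V}$, by \eqref{eq:ghost} and \eqref{eq:cells} respectively. Therefore $A_m\leq A_{m-1}+\Lambda\sqrt{\delta V}$, and summing over the levels,
\begin{equation}\label{eq:Am}
A_m\leq A_0+\Lambda\sqrt{\delta V}\qquad\forall m\leq\mu.
\end{equation}

Finally, let $\Xi_R:=\widehat U_R-|\widehat u_R|^2$, which vanishes at level $\mu$. Let $S$ be a cell of level $m-1<\mu$, let $R,R'$ range over its children, and put $\vartheta:=Z_S-\sum_RZ_R=\sum_R(Y_R-Z_R)$. Then
\[
\widehat u_S=\vartheta u_S+\sum_R\widehat u_R,\qquad\widehat U_S=\vartheta|u_S|^2+\sum_R\widehat U_R.
\]
Both $Z_S$ and $\sum_RZ_R$ take values in $\{0,1\}$, so $\vartheta-\vartheta^2-2\vartheta\sum_RZ_R=0$. Also $y_R\cdot y_{R'}=0$ for $R\neq R'$. Expanding the square thus gives
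\[
\Xi_S-\sum_R\Xi_R=-2\vartheta\sum_Ru_S\cdot s_R-\sum_{R\neq R'}\big(2\,y_R\cdot e_{R'}+e_R\cdot e_{R'}\big).
\]
Sum this identity over all $S$ and apply $\cL$. The left side telescopes to the sum of $\cL[\Xi_R]$ over the roots. The function $u_S\cdot s_R=(W_R^{-1/2}u_S)\cdot(W_R^{1/2}s_R)$ is $\Lambda\delta_m$-bounded. So the first terms on the right total at most $\Lambda\delta V$ in absolute value, by \eqref{eq:cells}. For the remaining terms, use Cauchy--Schwarz with the common weight $W_R=W_{R'}\succeq\mathrm{Id}$, together with \eqref{eq:ghost} and \eqref{eq:Am}. They total at most $\Lambda A_0\sqrt{\delta V}+\Lambda\delta V$ in absolute value. The sum of $\|\widehat u_R\|^2$ over the roots is at least $A_0^2$, so
\[
\cL\big[[U]\big]\geq A_0^2-\Lambda A_0\sqrt{\delta V}-\Lambda\delta V\geq-\Lambda\delta V.
\]
Together with \eqref{eq:A1} and \eqref{eq:A2}, this proves Proposition~\ref{prop:pair}. \qed

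\end{document}
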